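\documentclass[11pt]{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage[top=2.5cm,bottom=2.5cm,left=3cm,right=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}[section]
\allowdisplaybreaks[4]

\def\EE{\mathbb{E}}
\def\PP{\mathbb{P}}
\def\RR{\mathbb{R}}
\def\BB{\mathcal{B}}
\def\LL{\mathcal{L}}
\def\ee{\mathcal{E}}
\def\UU{\mathcal{U}}
\def\MM{\mathcal{M}}
\def\Aff{\mathcal{A}}
\def\eps{\varepsilon}
\def\one{\mathbf{1}}
\def\tO{\widetilde{\mathcal{O}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Sparse}{Sp}
\DeclareMathOperator*{\avg}{avg}

\title{Nested Stochastic Mirror Descent: Nearly Optimal Running Time over Generalized Besov Balls}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
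We study the computation needed to minimize a convex risk over the unit ball of the generalized Besov space $\BB^s_{p,p}$, when the basis is accessed through point evaluations of unit cost. Let $1\le p\le\infty$ and $s>\frac12-\frac1{2p}$. We assume a convex Lipschitz loss, second-moment bounds, and the growth condition $\sum_{j\le D}\phi_j^2=\mathcal O(D)$ on the basis. We construct a stochastic mirror descent method that reaches expected excess risk $\eps$ from $\eps^{-2}$ samples in expected total time $\eps^{-\kappa}$, both up to logarithmic factors, where
$$\kappa=\max\Big\{2,\ \frac1{2s},\ \frac{2}{2s+\frac1p-\frac12}\Big\}.$$
No algorithm that sees the basis only through its values has a smaller exponent, even for the absolute loss and orthonormal bases with values $\pm1$. For $s\ge\frac34-\frac1{2p}$, the time is nearly linear in the sample size. We assume neither smoothness of the loss nor a margin or density condition on the response. The method repeatedly linearizes and halves the data, and it visits the remaining samples in a nested order along which predictions are cheap to maintain.
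\end{abstract}

\section{Introduction}\label{sec:intro}

Let $(X,Y)\in\Omega\times\RR$ have an unknown distribution $\rho$, and let $\ell$ be a loss that is convex in its first argument. Given a basis $\{\phi_j\}_{j\ge1}$, we consider the problem
\begin{equation}\label{eq:problem}
\inf_{f\in\UU}\ee(f),\qquad \ee(f)=\EE_\rho[\ell(f(X),Y)],\qquad
\UU=\Big\{\sum_{j\ge1}\beta_j\phi_j\ \Big|\ \big\Vert(j^{2s}\beta_j)_j\big\Vert_{\ell^p}\le1\Big\}.
\end{equation}
The set $\UU$ is the unit ball of the generalized Besov space $\BB^s_{p,p}$ of Bai, Lu and Shi \cite{bai}. As in their work, we take $s>\frac12-\frac1{2p}$, which means that
$$b:=2s-1+\tfrac1p>0.$$
Their algorithm, AS-SMD, makes stochastic mirror descent \cite{nemirovski} implementable in this space by confining the $n$-th step to the first $L_n$ basis functions. If one value $\phi_j(x)$ costs one unit, $n$ steps cost $\mathcal O(nL_n)$. For a bounded basis and a nonsmooth loss, Theorems 1 and 2 of \cite{bai} reach excess risk $\eps$ with $n\approx\eps^{-\max\{2,p\}}$ and $L_n\approx\eps^{-1/b}$. The same product of sample size and dimension governs sieve methods in Hilbert spaces \cite{zhang}. Low computational cost is a main purpose of these methods, and this raises the question of how much computation \eqref{eq:problem} actually requires.

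In this paper, we answer that question up to logarithmic factors, for convex Lipschitz losses and for algorithms that access the basis through its values. Under the moment and growth conditions of Assumption~\ref{ass:basis}, the answer is $\eps^{-\kappa}$, with
\begin{equation}\label{eq:kappa}
\kappa=\kappa(s,p)=\max\Big\{2,\ \frac1{2s},\ \frac2{b+1/2}\Big\}.
\end{equation}
The upper bound counts all arithmetic. The lower bound counts only samples and basis evaluations, and it holds for the absolute loss. Since $\kappa\le\max\{2,1/b\}$, the product $nL_n$ is replaced by at most the sum $n+L_n$. When $b\ge\frac12$, the infinite-dimensional problem has the same time exponent as the estimation of a single mean. Table~\ref{tab} gives some values.

\begin{table}[htbp]
\centering
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$(p,s)$ & $(1,\frac18)$ & $(1,\frac14)$ & $(2,\frac38)$ & $(2,\frac12)$ & $(4,\frac58)$\\ \hline
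Guarantee for AS-SMD \cite{bai} & $6$ & $4$ & $6$ & $4$ & $6$\\
Optimal exponent $\kappa$ & $4$ & $2$ & $8/3$ & $2$ & $2$\\ \hline
\end{tabular}
\caption{Exponent of $1/\eps$ in the running time, for the absolute loss and a bounded basis.}
\label{tab}
\end{table}

Several lines of work reduce the cost of a stochastic step. Attribute-efficient methods \cite{cesa,hazan,kukliansky} read a few features of each example. They work well for least squares, where the gradient is linear in the prediction and has a cheap unbiased estimate. For support vector regression, the bound of \cite{hazan} is of order $\exp(\mathcal O(\log^2(1/\eps)))$, and a hard cap on the features per example limits the attainable precision \cite{limits}. Multilevel Monte Carlo \cite{giles} has been combined with stochastic approximation \cite{dereich} and with gradient descent on smooth convex objectives \cite{paing}. These methods need gradient approximations whose errors decay with the level. Sublinear algorithms for matrix games \cite{grigoriadis,clarkson} handle nonsmooth objectives, but read a row and a column in each of about $\eps^{-2}$ steps. Their coordinate versions \cite{carmon} have iteration counts governed by row and column norms, which grow with the number of samples in our setting. Other recent results on smoothness classes count full subgradient calls \cite{bullins} or concern statistical rates with wavelets \cite{liautaud}. To our knowledge, none of these results gives nearly linear time for \eqref{eq:problem} with a nonsmooth loss and a general basis.

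The obstacle is the evaluation of the current predictor. A subgradient of the absolute, pinball or hinge loss depends on which side of a kink $f(X)$ lies. Without a density condition, most samples may lie very close to the kink, so $f(X)$ may be needed to precision $\eps$ at every step. For $p=1$ and $s=\frac14$, sampling the expansion gives this precision with $\eps^{-1}$ basis values, which still leads to a total of $\eps^{-3}$.

We overcome this obstacle with two recursions. The outer one subtracts a nearly optimal tangent line from each loss and keeps a random half of the nonnegative remainders. The inner one computes these tangents by entropic mirror descent \cite{kivinen}. It visits the samples in a nested order, so that an aligned window of $4^k$ steps involves only $2^k$ samples. Predictions then have to be maintained only for the samples of the current window. The resulting subgradients are biased, since the samples are heavily reused. The main point of the proof is that the bias is controlled by the movement of the iterates, while the movement is controlled by the small remainders.

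Some ingredients come from earlier work. The four-to-one merging schedule is that of the Compress algorithm for kernel thinning \cite{shetty}. Collecting linear parts of losses in one term appears in quantile regression \cite{portnoy} and in variance reduction \cite{johnson}. Predictions along a slowly moving path are maintained through reference points in \cite{ballgame}. We also use local-norm estimates as in \cite{clarkson,hazan,carmon}, Maurey's sampling argument \cite{pisier,rahimi}, and a deviation bound in the spirit of optimistic rates \cite{srebro}. One of our lower bound examples is related to that of \cite{hazan} for ridge regression.

Section~\ref{sec:prelim} fixes the cost model and a finite-dimensional problem. Section~\ref{sec:main} describes the algorithm and states the theorems, which are proved in Section~\ref{sec:proofs}. Three auxiliary lemmas appear in Appendix~\ref{sec:appendix}.

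\section{Preliminaries}\label{sec:prelim}

We extend the operation count of \cite[Section 3.1]{bai} to arbitrary algorithms. An algorithm learns about $\rho$ and $\{\phi_j\}$ only through \emph{requests}. A request either draws an independent sample from $\rho$ or returns $\phi_j(x)$ for a chosen pair $(j,x)$. Each request costs one unit. So does an arithmetic operation, comparison, exponential, logarithm or integer part of real numbers, a uniform random number, and an evaluation of the functions $g_\ell$ and $G$ introduced below. The output is a finite list of coefficients, representing $\hat f=\sum_j\hat\beta_j\phi_j$. It need not lie in $\UU$. The notation $\tO$ hides constants and powers of $\log(1/\eps)$.

Let $\Delta_d$ be the probability simplex in $\RR^d$, and let $N=4^K\ge d$ with an integer $K\ge1$. A \emph{row} is a random pair $(a,h)$, where $h:\RR\to\RR$ is convex and $1$-Lipschitz, $h(0)=0$, and $a\in\RR^d$ satisfies
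\begin{equation}\label{eq:row}
a_1=0,\qquad \Vert a\Vert_2\le1,\qquad \EE[a_j^2]\le 1/j\quad(1\le j\le d).
\end{equation}
Reading one entry of $a$ or one subgradient of $h$ costs one unit. We shall reduce \eqref{eq:problem} to
\begin{equation}\label{eq:simplex}
F^*=\min_{w\in\Delta_d}F(w),\qquad F(w)=\EE[h(\langle a,w\rangle)].
\end{equation}
For several rows, we write $(a_i,h_i)$ for the $i$-th row and $a_{ij}$ for the entries of $a_i$. A \emph{remainder} of $h$ is $h$ minus an average of tangent lines of $h$. Every remainder is convex, nonnegative and $2$-Lipschitz.

We use two random operations. A \emph{random halving} of an even number of indices pairs them in a fixed way and gives the members of each pair opposite uniform signs $\sigma_i$, independently across pairs. The \emph{sparsification} $\Sparse(y)$ of $y\in\RR^d$ at precision $1/m$ first keeps the coordinates with $|y_j|\ge1/m$ and sets the others to zero. It then draws $k=\lceil m\Vert y\Vert_1\rceil$ independent indices with probabilities $|y_j|/\Vert y\Vert_1$. Each drawn index with $|y_j|<1/m$ adds $\mathrm{sign}(y_j)\Vert y\Vert_1/k$ to coordinate $j$. We set $\Sparse(0)=0$. The vector $\Sparse(y)$ has mean $y$ and at most $2k$ nonzero entries. For $\Vert a\Vert_2\le1$,
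\begin{equation}\label{eq:sparse}
\EE\langle a,\Sparse(y)-y\rangle^2\le\frac{\Vert y\Vert_1}{k}\sum_{j:\,|y_j|<1/m}|y_j|a_j^2\le\frac1{m^2}.
\end{equation}

In the analysis of \eqref{eq:simplex}, $C$ denotes an absolute constant and $P$ a quantity of the form $CK^C$. Both may change from line to line. Neither depends on the level of a recursion.

\section{Main Results}\label{sec:main}

We begin with the assumptions on the loss and the basis.

\begin{assumption}\label{ass:loss}
The loss $\ell\ge0$ is measurable and convex in its first argument, and $\EE[\ell(0,Y)]<\infty$. It has a measurable subgradient $g_\ell$ with $|g_\ell(u,y)|\le G(y)$ for all $u,y$, where $G\ge1$ is a known function.
\end{assumption}

\begin{assumption}\label{ass:basis}
There is a known constant $M\ge1$ such that, for all $j,D\ge1$,
$$\EE[G(Y)^2]\le M,\qquad \EE[G(Y)^2\phi_j(X)^2]\le M,\qquad \sup_{x\in\Omega}\sum_{j\le D}\phi_j(x)^2\le MD.$$
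\end{assumption}

The absolute, pinball, hinge, logistic and Huber losses satisfy Assumption~\ref{ass:loss} with constant $G$. Losses of polynomial growth are treated in Corollary~\ref{cor:growth}. A uniformly bounded basis, such as the Fourier basis, satisfies Assumption~\ref{ass:basis} for every design as soon as $\EE[G(Y)^2]<\infty$. The orthonormal Haar and Franklin systems and the Laplace eigenfunctions of a closed manifold satisfy it when $X$ has a bounded density and $\EE[G(Y)^2|X]$ is bounded. Note that our normalization is in $\LL^2$, whereas that of \cite{bai} is in $\LL^p$. By H\"older's inequality, the coefficients of $f\in\UU$ satisfy
\begin{equation}\label{eq:block}
\sum_{D\le j<2D}|\beta_j|\le D^{-b},
\end{equation}
so the series in \eqref{eq:problem} converges in $\LL^2_{\rho_X}$ and has finite risk.

\subsection{Nested Stochastic Mirror Descent}\label{sec:alg}

The algorithm has three layers, which we describe from the inside out. All random choices use fresh randomness.

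\subsubsection{The Inner Method}\label{sec:inner}

Let $m=2^J$ with $4\le m\le N$, and suppose here that $d\le m^2$. The input consists of a vector $c\in\RR^d$, convex $2$-Lipschitz functions $B_1,\dots,B_m\ge0$, and vectors $a_1,\dots,a_m\in\RR^d$ with
\begin{equation}\label{eq:innerrows}
\Vert a_i\Vert_2\le1,\qquad |a_{ij}|\le m/j.
\end{equation}
The objective is the nonnegative function
$$\Phi(w)=\langle c,w\rangle-\min_jc_j+\frac1m\sum_{i=1}^mB_i(\langle a_i,w\rangle),\qquad w\in\Delta_d.$$
Set $\Gamma=2+\max_j\sqrt j\,|c_j|$ and $\eta=1/(\Gamma m)$.

Take a complete tree of height $J$ in which every internal node has four children. Each node $v$ of height $k$ carries a set $S_v$ of $2^k$ indices, and the root carries $\{1,\dots,m\}$. At an internal node, $S_v$ is randomly halved. The first two children receive the positive half, and the last two receive the negative half. The leaves, from left to right, are the steps $t=1,\dots,m^2$, and leaf $t$ carries one index $i_t$. We write $t\in v$ for the $4^k$ steps below $v$. Each $i\in S_v$ is used in exactly $2^k$ of them.

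Let $w_t$ be the iterate before step $t$, with $w_1$ uniform, and let $w_v$ be the iterate before the first step of $v$. We traverse the tree depth first and maintain estimates $u_{v,i}$ of $\langle a_i,w_v\rangle$ for $i\in S_v$.
\begin{enumerate}[label=(\roman*)]
\item At the root $v$, set $u_{v,i}=\langle a_i,\Sparse(w_1)\rangle$.
\item On entering a child $v'$ of $v$, draw one copy of $\Sparse(w_{v'}-w_v)$ and set
$$u_{v',i}=u_{v,i}+\langle a_i,\Sparse(w_{v'}-w_v)\rangle,\qquad i\in S_{v'}.$$
\item At leaf $t$, let $u_t$ be the estimate held there, and define $g_t=c+B_{i_t}'(u_t)a_{i_t}$, where $B_i'$ is a subgradient. Draw a dimension $L_t\le d$ with $\PP(L_t\ge j)=1/j$ for $j\le d$, and update
\begin{equation}\label{eq:update}
\hat g_{tj}=j\,g_{tj}\one\{j\le L_t\},\qquad w_{t+1,j}\propto w_{tj}\exp(-\eta\hat g_{tj}).
\end{equation}
\end{enumerate}
The method returns $\bar w=w_t$ for a uniformly random step $t$. For each $i$, it also returns the affine function $\xi_i\le B_i$ obtained by averaging the $m$ tangents of $B_i$ used in the steps with $i_t=i$. Thus
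$$\Psi(w)=\langle c,w\rangle-\min_jc_j+\frac1m\sum_{i=1}^m\xi_i(\langle a_i,w\rangle)$$
is an affine minorant of $\Phi$.

\subsubsection{Linearization and Halving}\label{sec:outer}

To solve \eqref{eq:simplex}, we draw $N$ independent rows. A \emph{summary of level $k$} is built from $4^k$ rows, of which $2^k$ are active. It consists of an affine function $\Aff$ and a remainder $B_i$ of $h_i$ for each active row. Its \emph{model} is
$$\MM(w)=\Aff(w)+2^{-k}\sum_{i\text{ active}}B_i(\langle a_i,w\rangle).$$
At level $0$, we split $h_i$ into its tangent at $0$ and the remainder, so that $\MM(w)=h_i(\langle a_i,w\rangle)$. For $1\le k\le K$, four summaries of level $k-1$ on disjoint rows produce one of level $k$, as follows. Put $m=2^{k+1}$.

\medskip\noindent\emph{Merge.} Average the four models and their affine parts. This gives
$$\MM'(w)=\Aff'(w)+\frac1m\sum_{i\in I_k}B_i(\langle a_i,w\rangle),$$
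where $I_k$ is the set of the $m$ active rows. Let $I_0$ be the set of all $4^k$ underlying rows. For $1\le l<k$, let $I_l$ be the set of those that entered a merge at level $l$. The sizes $N_l=|I_l|$ lie in $[m,m^2]$, and $N_l=4^{k-l}2^{l+1}$ for $l\ge1$. By the linearization step below, the gradient of $\Aff'$ has the form
$$c=\sum_{l=0}^{k-1}\frac1{N_l}\sum_{i\in I_l}\theta_{il}\,a_i,\qquad|\theta_{il}|\le2.$$
Only the slopes $\theta_{il}$ are stored. The vector $c$ is never computed.

\medskip\noindent\emph{Estimate.} Put $\tilde a_{ij}=a_{ij}\one\{|a_{ij}|\le m/j,\ j\le m^2\}$ and $\pi_{lj}=\min\{1,m^2/(N_lj)\}$. Draw independent dimensions $L_{il}\le\min\{d,m^2\}$ with $\PP(L_{il}\ge j)=\pi_{lj}$ in this range, and compute
$$\hat c_j=\sum_{l=0}^{k-1}\frac1{N_l}\sum_{i\in I_l}\theta_{il}\,\tilde a_{ij}\frac{\one\{j\le L_{il}\}}{\pi_{lj}}.$$

\medskip\noindent\emph{Linearize.} Run the inner method on $\hat c$ and $(B_i,\tilde a_i)_{i\in I_k}$, using the first $\min\{d,m^2\}$ coordinates. Set
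$$\Aff(w)=\Aff'(w)+\frac1m\sum_{i\in I_k}\xi_i(\langle a_i,w\rangle),$$
record the slope $\theta_{ik}$ of $\xi_i$, and replace $B_i$ by $B_i-\xi_i$. The new $B_i$ is again a remainder of $h_i$, and the model is unchanged.

\medskip\noindent\emph{Halve.} Randomly halve $I_k$ and keep the positive half active.

\medskip
The output $\hat w$ is the point $\bar w$ returned by the inner method at level $K$.

\subsubsection{A Random Dictionary}\label{sec:dict}

We now turn to \eqref{eq:problem}. Fix $0<\eps\le\frac12$ and draw $n=\lceil\eps^{-2}\rceil$ samples $Z_i=(X_i,Y_i)$. Write $G_i=G(Y_i)$. For powers of two $1\le k\le D$, define
$$A=A_{D,k}=D^{-2s}k^{1-1/p},\qquad \pi=\pi_{D,k}=\min\Big\{1,\frac{A^2}{k\eps^2}\Big\}.$$
Let $\mathcal P$ be the set of pairs $(D,k)$ with $A\ge\eps$. Since $A\le D^{-b}$, these pairs have $D\le\eps^{-1/b}$, and $|\mathcal P|=\mathcal O(\log^2(1/\eps))$. Put
$$V=\sum_{(D,k)\in\mathcal P}\pi DA^2,\qquad\lambda=C_0\log(1/\eps),\qquad H=\lambda|\mathcal P|,\qquad R=2\lambda\sqrt V,$$
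where $C_0$ is a sufficiently large constant depending on $s,p,M$. Let $N$ be the least power of four with $N\ge R^2/\eps^2$.

For each pair in $\mathcal P$, form a set $I_{D,k}$ by keeping each integer in $[D,2D)$ independently with probability $\pi$. List the functions $\pm A\phi_j$, for all pairs and all $j\in I_{D,k}$, in order of decreasing $A$. Call them $\psi_2,\dots,\psi_d$, and put $\psi_1=0$. For $\psi_l=\pm A\phi_j$, define
$$\tilde\psi_l(x,y)=\psi_l(x)\one\{G(y)|\phi_j(x)|\le A/\eps\},$$
and put $\tilde\psi_1=0$. For $w\in\Delta_d$, write $f_w=H\sum_lw_l\psi_l$.

A row is generated by choosing $i\le n$ with probability proportional to $G_i$ and setting
\begin{equation}\label{eq:makerow}
a=\frac1R\big(\tilde\psi_l(Z_i)\big)_{l\le d},\qquad h(u)=\frac{\ell(HRu,Y_i)-\ell(0,Y_i)}{HRG_i}.
\end{equation}
Entries are evaluated only when they are read. We apply the method of Section~\ref{sec:outer} to $N$ such rows and return $\hat f=f_{\hat w}$. If $d>N$, we return $\hat f=0$ instead. We call the complete procedure \emph{nested SMD}.

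\subsection{Theoretical Analysis}

Our first theorem bounds the risk and the total running time.

\begin{theorem}\label{thm:upper}
Let $1\le p\le\infty$ and $s>\frac12-\frac1{2p}$, and suppose that Assumptions~\ref{ass:loss} and~\ref{ass:basis} hold. For $0<\eps\le\frac12$, nested SMD uses $\lceil\eps^{-2}\rceil$ samples, runs in expected time $\tO(\eps^{-\kappa})$, and satisfies
$$\EE[\ee(\hat f)]-\inf_{f\in\UU}\ee(f)=\tO(\eps).$$
The hidden factors depend only on $s,p,M$ and $\log(1/\eps)$. In particular, if $s\ge\frac34-\frac1{2p}$, then $n$ samples give excess risk $\tO(n^{-1/2})$ in expected time $\tO(n)$.
\end{theorem}

The theorem does not assume that $\UU$ contains a global minimizer of the risk. A ball of another known radius is handled by rescaling the first argument of the loss. The next theorem shows that the exponent cannot be lowered for any admissible pair $(s,p)$, even when $\UU$ does contain a global minimizer.

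\begin{theorem}\label{thm:lower}
Let $1\le p\le\infty$, $s>\frac12-\frac1{2p}$ and $\ell(u,y)=|u-y|$. Consider the instances in which
\begin{enumerate}[label=(\roman*)]
\item $X$ is uniform on $[0,1)$ and $\EE|Y|<\infty$;
\item $\{\phi_j\}$ is orthonormal, takes values $\pm1$, and is a Schauder basis of $\LL^r$ for every $1<r<\infty$;
\item a global minimizer $f_\rho$ of $\ee$ belongs to $\UU$.
\end{enumerate}
There are $c_0,\eps_0>0$, depending only on $s,p$, with the following property. If $\eps\le\eps_0$ and an algorithm satisfies $\EE[\ee(\hat f)]-\ee(f_\rho)\le\eps$ on all these instances, then it makes at least $c_0\eps^{-\kappa}$ requests in expectation on one of them.
\end{theorem}

These instances satisfy both assumptions with $G=M=1$. The three terms in \eqref{eq:kappa} come from three tasks: estimating one coefficient, locating one active basis function, and finding the signs of many small coefficients. Theorem~\ref{thm:lower} concerns the model of Section~\ref{sec:prelim}. An algorithm designed for one particular basis may exploit more structure, such as the supports of the Haar functions.

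Theorem~\ref{thm:upper} rests on the following result, which reads only polylogarithmically many entries per row on average, although the dimension may equal the number of rows.

\begin{theorem}\label{thm:simplex}
For problem \eqref{eq:simplex} under \eqref{eq:row}, with $d\le N=4^K$, the method of Section~\ref{sec:outer} runs in expected time at most $CK^CN$ and satisfies
$$\EE[F(\hat w)]-F^*\le CK^CN^{-1/2}.$$
\end{theorem}

We can also treat the losses of polynomial growth considered in \cite{bai}, provided that $\UU$ is uniformly bounded.

\begin{corollary}\label{cor:growth}
Let $1\le p\le\infty$ and $b>0$. Let $\ell$ be measurable and convex in $u$, with a measurable subgradient, and suppose that $0\le\ell(u,y)\le C_\ell(1+|u|+|y|)^q$ and $\EE|Y|^q<\infty$ for some $q\ge1$. Suppose that Assumption~\ref{ass:basis} holds with $G(y)=(1+|y|)^{q-1}$, and that either $s>\frac14$ or the basis has a known uniform bound. Then the conclusions of Theorem~\ref{thm:upper} hold for an estimator clipped to a fixed interval. The hidden factors also depend on $q$, $C_\ell$ and, in the second case, the uniform bound.
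\end{corollary}

\begin{proof}
All $f\in\UU$ are bounded by a constant $H_0$. For a bounded basis, this follows from \eqref{eq:block}. For $s>\frac14$, the Cauchy--Schwarz inequality bounds the block $[D,2D)$ of $f$ by $\sqrt{2M}D^{-\min\{b,\,2s-1/2\}}$. Let $[u]$ be the projection of $u$ onto $[-H_0,H_0]$. On this interval, all subgradients are bounded by $\bar G(y)=1+2^qC_\ell(1+H_0+|y|)^{q-1}$; see the appendix of \cite{bai}. The loss
$$\bar\ell(u,y)=\ell([u],y)+\bar G(y)\,|u-[u]|$$
is convex and $\bar G(y)$-Lipschitz. It agrees with $\ell$ on $[-H_0,H_0]$ and dominates $\ell([u],y)$. Apply Theorem~\ref{thm:upper} to $\bar\ell$ and return $[\hat f]$.
\end{proof}

\subsection{Extension to Statistical Inverse Problems}

For a linear forward operator $T$, the relevant risk is $\ee_T(f)=\EE[\ell((Tf)(X),Y)]$, and a request returns one value $(T\phi_j)(x)$. An algorithm for this setting is proposed in \cite[Section 3.3]{bai} without a convergence analysis. The proof of Theorem~\ref{thm:upper} uses neither completeness nor linear independence of the basis, so it gives the following bound on the prediction risk.

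\begin{corollary}\label{cor:inverse}
Let $1\le p\le\infty$ and $b>0$, and let Assumption~\ref{ass:loss} hold. Suppose that $Tf=\sum_j\beta_jT\phi_j$ on $\UU$, and that the functions $j^{t}T\phi_j$ satisfy Assumption~\ref{ass:basis} for a known $t\ge0$. Then $\EE[\ee_T(\hat f)]-\inf_\UU\ee_T=\tO(\eps)$ is attainable from $\lceil\eps^{-2}\rceil$ samples in expected time $\tO(\eps^{-\kappa(s+t/2,\,p)})$.
\end{corollary}

\begin{proof}
With respect to the system $\{j^tT\phi_j\}$, the function $Tf$ has coefficients $j^{-t}\beta_j$. These range over the unit ball of smoothness $s+t/2$.
\end{proof}

\section{Proofs}\label{sec:proofs}

We first analyze the inner method. We then prove Theorems~\ref{thm:simplex}, \ref{thm:upper} and~\ref{thm:lower}, in this order. The first lemma says that one call reduces the gap between an objective and its affine minorant by a constant factor, up to an additive error.

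\begin{lemma}\label{lem:inner}
In the setting of Section~\ref{sec:inner}, put
$$\gamma=\min_{\Delta_d}\Phi,\qquad\chi_{ij}=\frac{ja_{ij}^2}{m},\qquad\mu=\max_j\frac1m\sum_{i=1}^m\chi_{ij},\qquad\alpha=\frac\Gamma m+\mu.$$
Then
$$\EE\Big[\Phi(\bar w)-\min_{\Delta_d}\Psi\Big]\le\frac\gamma8+P\alpha,$$
and the expected running time is at most $Pm^2(1+m\gamma+m\alpha)$.
\end{lemma}

\begin{proof}
For a node $v$, define the nonnegative functions
$$\Phi_v(w)=\langle c,w\rangle-\min_jc_j+\avg_{i\in S_v}B_i(\langle a_i,w\rangle),\qquad \Theta_v(w)=\avg_{i\in S_v}\langle\chi_i,w\rangle.$$
At leaf $t$, we write $\Phi_t$ and $\Theta_t$. The rows of $S_v$ are used equally often, so $\avg_{t\in v}\Phi_t=\Phi_v$. Let $r_v=\max_{t\in v}\Vert w_t-w_v\Vert_1$. With averages over the nodes $v$ of height $k$, set
$$Q_k=\EE\avg_v\avg_{t\in v}\Phi_v(w_t),\qquad Q_k'=\EE\avg_v\avg_{t\in v}\Theta_v(w_t),\qquad \varrho_k=2^{-k}\,\EE\avg_vr_v.$$
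Let $Q,Q',\varrho$ be their maxima over $0\le k\le J$. Then $Q_J=\EE\Phi(\bar w)$ and $Q_J'\le\mu$, while $Q_0$ is the average loss incurred along the run.

\medskip\noindent\emph{Step 1: the mirror descent inequality.}
Let $e_t=|u_t-\langle a_{i_t},w_t\rangle|$. This error is a sum of $J+1$ sparsification errors. Conditionally on all the halvings and on the past, each of them satisfies \eqref{eq:sparse}. Hence $\EE e_t\le(J+1)/m$.

Let $\Psi_t$ be obtained from $\Phi_t$ by replacing $B_{i_t}$ with its tangent at $u_t$. Then $\Psi_t$ has gradient $g_t$, and
\begin{equation}\label{eq:tangent}
\Psi_t\le\Phi_t,\qquad\Psi_t(w_t)\ge\Phi_t(w_t)-4e_t,\qquad\Psi=\avg_t\Psi_t.
\end{equation}
Write $\EE_t$ for expectation over $L_t$ given the past, including $i_t$ and $u_t$. By \eqref{eq:innerrows} and $j\le m^2$, we have $j|g_{tj}|\le\Gamma m$. Thus $|\hat g_{tj}|$ and $|\hat g_{tj}-g_{tj}|$ are at most $1/\eta$. Moreover,
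\begin{equation}\label{eq:variance}
\EE_t\hat g_t=g_t,\qquad\eta\,\EE_t\hat g_{tj}^2=\eta jg_{tj}^2\le\frac{2\Gamma}m+4\chi_{i_tj}.
\end{equation}
Since $e^{-z}\le1-z+z^2$ for $|z|\le1$, the update \eqref{eq:update} gives, for every $w\in\Delta_d$,
\begin{equation}\label{eq:KL}
\KL(w\Vert w_{t+1})-\KL(w\Vert w_t)\le\eta\langle\hat g_t,w-w_t\rangle+\eta^2\sum_jw_{tj}\hat g_{tj}^2.
\end{equation}
Summing over $t$ and using \eqref{eq:variance}, we obtain
$$\EE\max_w\avg_t\langle\hat g_t,w_t-w\rangle\le\frac{\Gamma(2+\log d)}m+4Q_0'.$$
Every row is used exactly $m$ times, so Lemma~\ref{lem:max}(i) and \eqref{eq:variance} give
$$\EE\max_j\avg_t(\hat g_{tj}-g_{tj})\le\frac{\Gamma(2+\log d)}m+4\mu.$$
Also $\EE\langle\hat g_t-g_t,w_t\rangle=0$. Combining these facts with \eqref{eq:tangent} yields
\begin{equation}\label{eq:regret}
Q_0-4Q'-P\alpha\le\EE\min\Psi\le\gamma.
\end{equation}

\medskip\noindent\emph{Step 2: small losses imply small movement.}
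Fix a node $v$ of height $k\ge1$ and a step $t_0\in v$. By \eqref{eq:tangent} and $\Phi_t\ge0$,
$$\langle g_t,w_{t_0}-w_t\rangle\le\Phi_t(w_{t_0})+4e_t.$$
For $t\ge t_0$, the conditional mean increment of $\KL(w_{t_0}\Vert w_t)$ is therefore at most
$$\eta\big(\Phi_t(w_{t_0})+4e_t+2\Gamma/m+4\Theta_t(w_t)\big).$$
This bound is nonnegative. Hence, at every stopping time $\tau\ge t_0$ with values in $v$,
$$\EE\KL(w_{t_0}\Vert w_\tau)\le U_{t_0}:=\frac{4^k}m\Big(\EE\Phi_v(w_{t_0})+4\,\EE\avg_{t\in v}\Theta_t(w_t)+P\alpha\Big).$$
Stopping at the first passage above $z$ shows that the maximum of this process exceeds $z$ with probability at most $U_{t_0}/z$. Integration and Pinsker's inequality give
\begin{equation}\label{eq:forward}
\EE\max_{t\in v,\,t\ge t_0}\Vert w_t-w_{t_0}\Vert_1\le2\sqrt{2U_{t_0}}.
\end{equation}

Let $v'$ be the first child of $v$. Put
$$y_v=\avg_{t_0\in v'}\ \max_{t\in v,\,t\ge t_0}\Vert w_t-w_{t_0}\Vert_1,\qquad q_v=\EE\avg_{t\in v}\big(\Phi_v(w_t)+\Theta_t(w_t)\big).$$
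The child $v'$ contains a quarter of the steps of $v$. So \eqref{eq:forward} and concavity of the square root imply $\EE y_v\le P2^k\sqrt{(q_v+\alpha)/m}$.

Since $w_{v'}=w_v$, the triangle inequality gives $r_v\le r_{v'}+y_v$. As $r$ vanishes at leaves, we get $r_v\le\sum_{l=1}^ky_{v(l)}$, where $v(l)$ is the leftmost node of height $l$ in the subtree of $v$. As $v$ ranges over height $k$, the nodes $v(l)$ form a fraction $4^{l-k}$ of the nodes of height $l$. Thus $\avg_vq_{v(l)}\le4^{k-l}(Q+Q')$, and
\begin{equation}\label{eq:movement}
\varrho\le\max_k\,2^{-k}\sum_{l=1}^kP2^l\sqrt{\frac{4^{k-l}(Q+Q')+\alpha}m}\le P\sqrt{\frac{Q+Q'+\alpha}m}.
\end{equation}

\medskip\noindent\emph{Step 3: small movement implies small bias.}
Let $v$ have height $k\ge1$ and halving signs $\sigma_i$. These signs are independent of $S_v$ and $w_v$. Put $\Sigma(w)=\sum_{i\in S_v}\sigma_iB_i(\langle a_i,w\rangle)$. Two children of $v$ have objective $\Phi_v+2^{-k}\Sigma$, and the other two have objective $\Phi_v-2^{-k}\Sigma$.

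Pair each step $t$ of the first two children with a step $t'$ of the last two. We apply Lemma~\ref{lem:halving}, with center $w_v$, to $\Sigma(w_t)-\Sigma(w_{t'})$. That lemma is uniform over the simplex, so the dependence of $w_t$ and $w_{t'}$ on the signs is allowed. Writing $v'(t)$ for the child that contains $t$, we obtain
$$\Big|\avg_{t\in v}\big(\Phi_{v'(t)}(w_t)-\Phi_v(w_t)\big)\Big|\le\delta\avg_{t\in v}\Phi_v(w_t)+2^{-k}\Big(\frac{\Lambda r_v}\delta+\Xi_v\Big),\qquad\EE\Xi_v\le\frac1N.$$
Hence $|Q_k-Q_{k-1}|\le\delta Q+\Lambda\varrho/\delta+1/N$. By \eqref{eq:innerrows}, $0\le\chi_{ij}\le|a_{ij}|$, so $\Vert\chi_i\Vert_2\le1$. The same argument therefore applies to $Q_k'$, with the vectors $\chi_i$ and the function $u\mapsto|u|$. Choose $\delta=1/(40J)$ and set $\zeta=40J^2\Lambda\varrho+J/N$. For all heights $k,l$,
\begin{equation}\label{eq:bias}
|Q_k-Q_l|\le\frac Q{40}+\zeta,\qquad|Q_k'-Q_l'|\le\frac{Q'}{40}+\zeta.
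\end{equation}

\medskip\noindent\emph{Step 4: conclusion.}
Since $Q_J'\le\mu$, \eqref{eq:bias} gives $Q'\le2(\mu+\zeta)$. By \eqref{eq:movement}, Young's inequality and $1/N\le1/m\le\alpha$, we have $\zeta\le(Q+Q')/1000+P\alpha$. Together these imply $\zeta\le Q/400+P\alpha$. Now \eqref{eq:regret} and \eqref{eq:bias} give
$$Q-\EE\min\Psi\le\frac Q{40}+\zeta+4Q'+P\alpha\le\frac Q{40}+9\zeta+P\alpha\le\frac Q{20}+P\alpha.$$
As $\EE\min\Psi\le\gamma$, it follows that $Q\le\frac{20}{19}\gamma+P\alpha$. Therefore $Q_J-\EE\min\Psi\le\gamma/19+P\alpha$, which proves the first assertion.

There are $m^24^{-k}$ nodes of height $k$, and $\EE L_t\le1+\log d$. By Lemma~\ref{lem:time}, the expected time is at most
$$Pm^2+P\sum_{k=1}^Jm^24^{-k}\,2^k(1+m2^k\varrho)\le Pm^2(1+m\varrho).$$
Finally, \eqref{eq:movement} and the bounds on $Q,Q'$ give $m\varrho\le P(1+m\gamma+m\alpha)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:simplex}}

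We first transfer Lemma~\ref{lem:inner} from the estimated data to the exact model. All minima below are over $\Delta_d$.

\begin{lemma}\label{lem:call}
At a merge of level $k$, with $m=2^{k+1}$,
\begin{equation}\label{eq:call}
\EE\big[\MM'(\bar w)-\min\Aff\big]\le\tfrac18\,\EE\big[\min\MM'-\min\Aff'\big]+P/m.
\end{equation}
The expected time spent at this merge is at most $Pm^2\big(1+m\,\EE[\min\MM'-\min\Aff']\big)$.
\end{lemma}

\begin{proof}
Put $\nu_{ij}=\min\{|a_{ij}|,ja_{ij}^2/m\}\in[0,1]$ and $\mu_l=\max_j\avg_{i\in I_l}\nu_{ij}$ for $0\le l\le k$. By \eqref{eq:row}, $\EE\nu_{ij}\le1/m$. The sets $I_l$ are determined by the halvings, which are independent of the rows. Lemma~\ref{lem:max}(ii) and $N_l\ge m$ therefore give
\begin{equation}\label{eq:mu}
\EE\mu_l\le(2+\log d)/m.
\end{equation}
We have $\nu_{ij}=|a_{ij}|$ when $|a_{ij}|>m/j$. When $|a_{ij}|\le m/j$ and $j>m^2$, we have $|a_{ij}|\le1/m$. Consequently,
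\begin{equation}\label{eq:trunc}
|a_{ij}-\tilde a_{ij}|\le\nu_{ij}+\frac1m,\qquad\frac{j\tilde a_{ij}^2}m\le\nu_{ij},\qquad\sqrt j\,|\tilde a_{ij}|\le\frac{1+m\nu_{ij}}2.
\end{equation}

Define $\tilde c$ as $c$ was defined, with $\tilde a_i$ in place of $a_i$. Then $\Vert c-\tilde c\Vert_\infty\le2\sum_l(\mu_l+1/m)$ and $\sqrt j|\tilde c_j|\le\sum_l(1+m\mu_l)$. Conditionally on the past, $\hat c_j-\tilde c_j$ is a sum of independent centered terms. Each is bounded by $2/m$, and their variances sum to at most $\frac4m\sum_l\mu_l$. By Lemma~\ref{lem:max}(i),
$$\EE\Vert\hat c-\tilde c\Vert_\infty\le\frac{2\log(2d)}m+2\sum_l\EE\mu_l\le\frac Pm.$$
The parameters of the inner call satisfy $\mu\le\mu_k$ and $\Gamma\le2+\sum_l(1+m\mu_l)+m\Vert\hat c-\tilde c\Vert_\infty$. Hence $\EE\alpha\le P/m$.

Put $e=\Vert\hat c-c\Vert_\infty+2(\mu_k+1/m)$, so that $\EE e\le P/m$. By \eqref{eq:trunc}, replacing $(c,a_i)$ with $(\hat c,\tilde a_i)$ changes each of $\MM'$, $\Aff'$ and $\Aff$ by at most $e$ on $\Delta_d$. After this replacement, all columns $j>m^2$ vanish, as does the first column. Restricting to the first $\min\{d,m^2\}$ coordinates therefore changes no minimum. It follows that
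$$\gamma\le\min\MM'-\min\Aff'+2e,\qquad\MM'(\bar w)-\min\Aff\le\Phi(\bar w)-\min\Psi+2e.$$
Lemma~\ref{lem:inner}, applied conditionally on its input, gives \eqref{eq:call} and bounds the time of the inner call. Computing $\hat c$ takes expected time at most $Pm^2$, because $\EE L_{il}\le(m^2/N_l)(1+2\log m)$.
\end{proof}

Summaries of a given level have the same distribution. For a summary of level $k$, define
$$\omega_k=F^*-\EE\min\Aff,\qquad W=\max_{0\le k\le K}2^k\omega_k.$$
These numbers are finite because all tangent points are bounded by $CK$. Linearization preserves the model, and halving preserves its conditional mean. Thus $\EE\MM(w)=F(w)$ for each fixed $w$. Since $\Aff\le\MM$, we have $\omega_k\ge0$. Also $\omega_0\le1$.

\begin{lemma}\label{lem:model}
For a summary of level $k$, there is a random variable $Z$ with $\EE Z\le2^{-k}(W/8+P)$ such that
$$\MM(w)-F^*\ge\tfrac12\big(F(w)-F^*\big)-Z\qquad\text{for all }w\in\Delta_d.$$
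\end{lemma}

\begin{proof}
For $0\le l\le k$, consider the $4^{k-l}$ summaries of level $l$ from which the given summary is built. Let $\overline\MM_l$ be the average of their models, and let $\beta_l$ be the average of the minima of their affine parts. Then $\EE[F^*-\beta_l]=\omega_l$. The function $\overline\MM_0$ is the empirical risk of $4^k$ rows. Symmetrization and contraction \cite[Chapter 4]{ledoux} give $\EE\max(F-\overline\MM_0)\le P2^{-k}$.

Fix $l\ge1$, and let $B_i$, $i\in I_l$, be the remainders just before the halvings of level $l$. Put
$$B(w)=\sum_{i\in I_l}B_i(\langle a_i,w\rangle),\qquad\Sigma(w)=\sum_{i\in I_l}\sigma_iB_i(\langle a_i,w\rangle).$$
Then
$$\overline\MM_l=\overline\MM_{l-1}+\Sigma/N_l,\qquad B/N_l\le\overline\MM_{l-1}-\beta_l.$$
The signs form a random halving of $I_l$ that is independent of these remainders. Let $w^0$ be a minimizer of $B$, chosen before the signs, so that $\EE\Sigma(w^0)=0$. Put $\delta_l=2^{l-k}/(8K)$. Lemma~\ref{lem:halving}, with $w'=w^0$ and $\delta=\delta_l/2$, gives
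$$\Sigma(w)\ge\Sigma(w^0)-\delta_lB(w)-4\Lambda/\delta_l-\Xi.$$
Since $\delta_lN_l=2^k/(4K)$, we obtain, uniformly on $\Delta_d$,
$$\overline\MM_l-F^*\ge(1-\delta_l)(\overline\MM_{l-1}-F^*)-Z_l,\qquad\EE Z_l\le\delta_l\omega_l+P2^{-k}.$$
Iterating this inequality multiplies each error term by a deterministic number in $[0,1]$. The lemma follows from $\prod_l(1-\delta_l)\ge\frac12$ and $\sum_l\delta_l\omega_l\le2^{-k}W/8$.
\end{proof}

Consider a merge of level $k\ge1$. Applying Lemma~\ref{lem:model} to its four summaries gives
$$\EE\min\MM'\ge F^*-2^{-k}(W/4+P).$$
We also have $\EE\min\Aff'\ge F^*-\omega_{k-1}$. By \eqref{eq:call},
$$\EE\min\Aff\ge\tfrac78\,\EE\min\MM'+\tfrac18\,\EE\min\Aff'-P2^{-k}.$$
Thus $2^k\omega_k\le W/4+W/4+P$ for every $k\ge1$. Taking the maximum over $k$ shows that $W\le P$.

Since $\EE\min\MM'\le F^*$, every merge now satisfies
$$\EE[\min\MM'-\min\Aff']\le\omega_{k-1}\le P/m.$$
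Its expected time is therefore at most $Pm^2$. There are $4N/m^2$ merges at each of the $K$ levels, so the total expected time is at most $PN$.

At level $K$, \eqref{eq:call} and $\omega_K\ge0$ give $\EE\MM'(\hat w)\le F^*+P2^{-K}$. Applying Lemma~\ref{lem:model} to the four summaries of level $K-1$ at the point $\hat w$, we conclude that
$$\tfrac12\,\EE[F(\hat w)-F^*]\le\EE\MM'(\hat w)-F^*+P2^{-K}\le PN^{-1/2}.$$
This proves Theorem~\ref{thm:simplex}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

In this subsection, constants may depend on $s,p,M$.

\medskip\noindent\emph{Step 1: the size of the problem.}
Fix $(D,k)\in\mathcal P$. Put $t=A^2/\eps^2\ge1$ and $k'=\min\{k,t\}$, so that $\pi=k'/k$. Then
$$\frac{\pi DA^2}{\eps^2}=\frac t{k'}\cdot\frac Dk\cdot(k')^2,\qquad
\frac1\eps=t^{1/2}\Big(\frac Dk\Big)^{2s}k^b\ge\Big(\frac t{k'}\Big)^{1/2}\Big(\frac Dk\Big)^{2s}(k')^{b+1/2}.$$
The numbers $t/k'$, $D/k$ and $k'$ are at least one. By \eqref{eq:kappa}, it follows that $\pi DA^2/\eps^2\le\eps^{-\kappa}$. Hence $V/\eps^2\le|\mathcal P|\eps^{-\kappa}$ and $N=\tO(\eps^{-\kappa})$. We also record that $\pi D\ge\pi k\ge1$, and that $\pi D\ge t$ whenever $\pi<1$.

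\medskip\noindent\emph{Step 2: approximation.}
Fix $f=\sum_j\beta_j\phi_j\in\UU$. In each dyadic block $[D,2D)$, order the coefficients by decreasing modulus. Let $T_{D,k}$ contain the indices whose ranks lie in $[k,2k)$. This set has at most $k$ elements, and on it $|\beta_j|\le D^{-2s}k^{-1/p}=A/k$.

The groups with $(D,k)\notin\mathcal P$ have total $\ell^1$ norm $\tO(\eps)$. Indeed, each has norm below $\eps$, only $\mathcal O(\log^2(1/\eps))$ of them have $D\le\eps^{-1/b}$, and the other blocks contribute $\mathcal O(\eps)$ by \eqref{eq:block}. Define
$$f^\sharp=\sum_{(D,k)\in\mathcal P}\frac1\pi\sum_{j\in T_{D,k}\cap I_{D,k}}\beta_j\phi_j.$$
A group with $\pi=1$ is reproduced exactly. For a group with $\pi<1$, the sampling error at $X$, multiplied by $G(Y)$, has second moment at most $Mk(A/k)^2/\pi=M\eps^2$. Hence $\EE[G(Y)|f^\sharp(X)-f(X)|]=\tO(\eps)$, and so $\EE|\ee(f^\sharp)-\ee(f)|=\tO(\eps)$.

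By Lemma~\ref{lem:max}(iii), with probability at least $1-\eps$, all pairs satisfy $|T_{D,k}\cap I_{D,k}|\le\lambda\pi k$. Each retained term has weight $|\beta_j|/(\pi A)\le1/(\pi k)$ on one of the functions $\pm A\phi_j$. On this event, the weights sum to at most $H$, so $f^\sharp=f_w$ for some $w\in\Delta_d$. Off the event, we use the zero function, for which $\ee(0)-\ee(f)\le C$. Thus
\begin{equation}\label{eq:approx}
\EE\min_w\ee(f_w)\le\inf_\UU\ee+\tO(\eps).
\end{equation}

\medskip\noindent\emph{Step 3: estimation.}
Put $\tilde f_w=H\sum_lw_l\tilde\psi_l$ and
$$\widehat\ee(w)=\frac1n\sum_{i=1}^n\big(\ell(\tilde f_w(Z_i),Y_i)-\ell(0,Y_i)\big).$$
Condition on the dictionary. Assumption~\ref{ass:basis} gives $\EE[G|\psi_l-\tilde\psi_l|]\le M\eps$, so truncation changes each risk by at most $HM\eps$. The variables $G\tilde\psi_l$ are bounded by $1/\eps$ and have second moments at most $M$. For independent uniform signs $\sigma_i$, symmetrization, contraction and Lemma~\ref{lem:max}(i) therefore give
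\begin{equation}\label{eq:estimate}
\EE\max_w\big|\widehat\ee(w)-\ee(f_w)+\ee(0)\big|\le HM\eps+4H\,\EE\max_l\Big|\frac1n\sum_i\sigma_iG_i\tilde\psi_l(Z_i)\Big|=\tO(\eps).
\end{equation}
Here we used that $d\le\eps^{-C}$ for every realization of the dictionary.

\medskip\noindent\emph{Step 4: optimization.}
For a given pair $(D,k)$, write $\tilde\phi_j=\phi_j\one\{G|\phi_j|\le A/\eps\}$. Let $\mathcal G$ be the event that, for all pairs in $\mathcal P$, all $i\le n$ and all $j\in[D,2D)$,
$$|I_{D,k}|\le\lambda\pi D,\qquad\sum_{j'\in I_{D,k}}\tilde\phi_{j'}(Z_i)^2\le\lambda\pi D,\qquad\sum_{i'=1}^nG_{i'}^2\tilde\phi_j(Z_{i'})^2\le\lambda n.$$
Lemma~\ref{lem:max}(iii) applies directly to the first sum. The second bound holds surely if $\pi=1$. If $\pi<1$, we condition on $Z_i$; the terms are then independent and at most $t\le\pi D$, and the sum has mean at most $2M\pi D$. In the third sum, the terms are at most $\eps^{-2}\le n$ and the mean is at most $Mn$. There are at most $\eps^{-C}$ conditions in all. By the choice of $C_0$, we can thus make $\PP(\mathcal G^c)$ smaller than any prescribed power of $\eps$.

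On $\mathcal G$, the squared amplitudes $A^2$ of $\psi_2,\dots,\psi_d$ sum to at most $2\lambda V$. So the squared amplitude of $\psi_l$ is at most $4\lambda V/l$, and $d\le1+2\lambda V/\eps^2\le N$. Let $\bar G=\avg_iG_i\ge1$. For the rows \eqref{eq:makerow}, conditionally on the data and the dictionary,
$$\Vert a\Vert_2^2\le\frac{2\lambda V}{R^2}\le1,\qquad\EE[a_l^2]=\frac1{R^2n\bar G}\sum_iG_i\tilde\psi_l(Z_i)^2\le\frac{4\lambda^2V}{R^2\,l}=\frac1l.$$
Thus \eqref{eq:row} holds, with objective $F=\widehat\ee/(HR\bar G)$. Since $R/\sqrt N\le\eps$, Theorem~\ref{thm:simplex} bounds the conditional mean of $\widehat\ee(\hat w)-\min\widehat\ee$ on $\mathcal G$ by $\bar G\cdot\tO(\eps)$. Off $\mathcal G$, this difference is at most $2H/\eps$. As $\EE\bar G\le\sqrt M$, its overall mean is $\tO(\eps)$. Together with \eqref{eq:approx} and \eqref{eq:estimate}, this proves the risk bound.

The sets $I_{D,k}$ can be generated by geometric gaps, in expected time $\mathcal O(\sum\pi D)=\mathcal O(V/\eps^2)$. Drawing the samples and the row indices takes time $\tO(n+N)$. On $\mathcal G$, the optimization takes expected time $\tO(N)$. On every input, it takes time polynomial in $N$, so $\mathcal G^c$ contributes a negligible amount. The total is $\tO(\eps^{-\kappa})$. \qed

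\subsection{Proof of Theorem~\ref{thm:lower}}

Suppose that the algorithm makes at most $T$ requests in expectation on every instance. Stop it, with output $0$, if it attempts more than $Q=100T$ requests. On any instance, this changes the output with probability at most $0.01$. Put $\tau=C_1\eps$ for a large absolute constant $C_1$, and assume $\tau\le\frac14$.

\medskip\noindent\emph{Step 1: one coefficient.}
Take the Walsh basis and a uniform sign $\theta$. Let $Y\in\{\pm1\}$ equal $\theta\phi_1(X)$ with conditional probability $\frac12+\tau$. Then $f_\rho=\theta\phi_1\in\UU$, and
$$\ee(\hat f)-\ee(f_\rho)\ge2\tau\Vert\hat f-f_\rho\Vert_{\LL^1}\ge2\tau|\hat\beta_1-\theta|.$$
The divergence between the two hypotheses is at most $16\tau^2$ per sample. If $Q\le\tau^{-2}/128$, Pinsker's inequality shows that the stopped algorithm has $\theta\hat\beta_1\le0$ with probability at least $3/8$. For large $C_1$, this contradicts the accuracy of the original algorithm. Hence $Q>\tau^{-2}/128$.

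\medskip\noindent\emph{Step 2: an idealized experiment.}
For the other two terms, we first use an experiment in which the values $\phi_j(x)$, for distinct pairs $(j,x)$, are independent uniform signs generated when needed. A sample consists of a uniform point $X$ and
\begin{equation}\label{eq:hard}
Y=\sum_j\beta_j\phi_j(X)+\tau Z,
\end{equation}
where $Z$ is independent with density $\frac12e^{-|z|}$. We give two finitely supported priors on $\beta$. For each, a small value of $Q$ forces the stopped algorithm to satisfy
\begin{equation}\label{eq:fail}
\PP\big(\Vert\hat\beta-\beta\Vert_2\ge\tau/2\big)\ge1/6.
\end{equation}

For the first prior, let $D=\lfloor\tau^{-1/(2s)}\rfloor$. The vector $\beta$ has one nonzero entry $\pm\tau$, with uniform sign and uniform position $j\le D$. It satisfies the constraint in \eqref{eq:problem}. Until a value of $\phi_j$ is requested, the run can be coupled with one in which $Y=\tau(\sigma+Z)$ for a fresh uniform sign $\sigma$. The latter run does not depend on $\beta$. If $Q\le D/2$, it avoids $j$ with probability at least $\frac12$. Given this, $\hat\beta_j\beta_j\le0$ with probability at least $\frac12$. This proves \eqref{eq:fail}.

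For the second prior, let $D=\lfloor\tau^{-1/(b+1/2)}\rfloor$ and $\beta_j=\tau\theta_j/\sqrt D$ for $j\le D$, with independent uniform signs $\theta_j$. The weighted norm of $\beta$ is at most $\tau D^{2s+1/p-1/2}\le1$. Compare $\theta$ with the vector obtained by flipping $\theta_j$. The joint law of $X$, $Y$ and all values $\phi_l(X)$ with $l\ne j$ is the same in both cases, so we may reveal these values for free. Given them, $\phi_j(X)$ has opposite log-odds $\pm z$ under the two hypotheses. Here $|z|\le2/\sqrt D$, because the log-density of $Z$ is $1$-Lipschitz.

The first request for $\phi_j$ at a sample point thus contributes a divergence of $z\tanh(z/2)\le2/D$. All other requests contribute zero. By the chain rule, for each $\theta$, the divergences between the transcripts sum over $j$ to at most $2Q/D$. If $Q\le D^2/16$, their average is at most $1/8$, and the average total variation distance is at most $1/4$. The expected fraction of indices with $\theta_j\hat\beta_j\le0$ is then at least $3/8$. So this fraction is at least $1/4$ with probability at least $1/6$, which again gives \eqref{eq:fail}.

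\medskip\noindent\emph{Step 3: realization by a basis.}
Take integers $D\le J\le S$. List the Walsh functions with the first $J$ Rademacher functions in front, followed by the others in Paley order. Compose all of them with one uniformly random permutation of the dyadic intervals of length $2^{-S}$. The Walsh--Paley system is a Schauder basis of $\LL^r$ for $1<r<\infty$. We have only reordered finitely many elements and applied an isometry, so the new system satisfies (ii). With \eqref{eq:hard}, the conditional median is $f_\rho=\sum_j\beta_j\phi_j\in\UU$.

On distinct dyadic intervals, the vectors $(\phi_j)_{j\le J}$ are draws without replacement from $2^S$ items that contain each sign pattern equally often. Up to $Q$ such draws can be coupled with independent patterns, with failure probability at most $Q^22^{-S}$. In the idealized experiment, a run involves finitely many indices and points. Hence we can choose $J$, and then $S$, so that with probability arbitrarily close to one, all requested and output indices are at most $J$ and distinct points lie in distinct intervals. The two experiments can therefore be coupled to give the same output, supported in $\{1,\dots,J\}$, with probability at least $0.99$.

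For such an output, Khintchine's inequality gives $\Vert\hat f-f_\rho\Vert_{\LL^1}\ge\Vert\hat\beta-\beta\Vert_2/\sqrt3$. The function
$$\varphi(u)=\EE|Z-u|-\EE|Z|=|u|-1+e^{-|u|}$$
is even and convex. By Jensen's inequality,
$$\ee(\hat f)-\ee(f_\rho)\ge\tau\,\varphi\big(\Vert\hat f-f_\rho\Vert_{\LL^1}/\tau\big).$$
If \eqref{eq:fail} holds, the excess risk of the original algorithm, averaged over these instances, is at least $(\frac16-0.02)\,\tau\varphi(1/(2\sqrt3))$. This exceeds $\eps$ for large $C_1$. We conclude that
$$100\,T\ge\max\Big\{\frac{\tau^{-2}}{128},\ \frac{\lfloor\tau^{-1/(2s)}\rfloor}2,\ \frac{\lfloor\tau^{-1/(b+1/2)}\rfloor^2}{16}\Big\},$$
which proves the theorem. \qed

\section{Conclusions}

For convex Lipschitz losses and bases satisfying Assumption~\ref{ass:basis}, accessed through their values, we have shown that the worst-case cost of risk minimization over the unit ball of $\BB^s_{p,p}$ is $\eps^{-\kappa}$ up to logarithmic factors. This holds throughout the range $s>\frac12-\frac1{2p}$, and the cost is attained with a nearly optimal number of samples. For $s\ge\frac34-\frac1{2p}$, each sample needs only polylogarithmic work on average.

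Several questions remain. Our logarithmic factors are large, and we make no claim about practical performance. Unlike AS-SMD, the method needs the target accuracy in advance for every $p$, and it stores and revisits samples. We do not know whether the same time is possible with storage proportional to the number of output coefficients. We also do not cover all the moment conditions allowed in \cite{bai}, and particular smooth losses may admit smaller exponents.

\begin{thebibliography}{99}
\small
\bibitem{bai} J.~Bai, S.~Lu, and L.~Shi. Adaptive Schauder stochastic mirror descent in Banach spaces. arXiv:2608.13121, 2026.
\bibitem{bullins} B.~Bullins, C.~Guzm\'an, D.~Mart\'inez-Rubio, and M.~Molina. The first-order oracle complexity of Lipschitz convex optimization in nondual settings. arXiv:2609.20687, 2026.
\bibitem{limits} B.~Bullins, E.~Hazan, and T.~Koren. The limits of learning with missing data. In \emph{NIPS}, 2016.
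\bibitem{ballgame} Y.~Carmon, A.~Jambulapati, Y.~Jin, and A.~Sidford. A whole new ball game: a primal accelerated method for matrix games and minimizing the maximum of smooth functions. In \emph{SODA}, 2024.
\bibitem{carmon} Y.~Carmon, Y.~Jin, A.~Sidford, and K.~Tian. Coordinate methods for matrix games. In \emph{FOCS}, 2020.
\bibitem{cesa} N.~Cesa-Bianchi, S.~Shalev-Shwartz, and O.~Shamir. Efficient learning with partially observed attributes. \emph{J. Mach. Learn. Res.}, 12, 2011.
\bibitem{clarkson} K.~L. Clarkson, E.~Hazan, and D.~P. Woodruff. Sublinear optimization for machine learning. \emph{J. ACM}, 59, 2012.
\bibitem{dereich} S.~Dereich and T.~M\"uller-Gronbach. General multilevel adaptations for stochastic approximation algorithms. arXiv:1506.05482, 2015.
\bibitem{giles} M.~B. Giles. Multilevel Monte Carlo path simulation. \emph{Oper. Res.}, 56, 2008.
\bibitem{grigoriadis} M.~D. Grigoriadis and L.~G. Khachiyan. A sublinear-time randomized approximation algorithm for matrix games. \emph{Oper. Res. Lett.}, 18, 1995.
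\bibitem{hazan} E.~Hazan and T.~Koren. Linear regression with limited observation. In \emph{ICML}, 2012.
\bibitem{johnson} R.~Johnson and T.~Zhang. Accelerating stochastic gradient descent using predictive variance reduction. In \emph{NIPS}, 2013.
\bibitem{kivinen} J.~Kivinen and M.~K. Warmuth. Exponentiated gradient versus gradient descent for linear predictors. \emph{Inform. and Comput.}, 132, 1997.
\bibitem{kukliansky} D.~Kukliansky and O.~Shamir. Attribute efficient linear regression with data-dependent sampling. arXiv:1410.6382, 2014.
\bibitem{ledoux} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.
\bibitem{liautaud} P.~Liautaud, P.~Gaillard, and O.~Wintenberger. High-probability minimax adaptive estimation in Besov spaces via online-to-batch. arXiv:2602.11747, 2026.
\bibitem{nemirovski} A.~Nemirovski, A.~Juditsky, G.~Lan, and A.~Shapiro. Robust stochastic approximation approach to stochastic programming. \emph{SIAM J. Optim.}, 19, 2009.
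\bibitem{paing} A.~Paing and A.~Jacot. Convex optimization is free when accuracy is expensive. arXiv:2609.35418, 2026.
\bibitem{pisier} G.~Pisier. Remarques sur un r\'esultat non publi\'e de B.~Maurey. \emph{S\'eminaire d'Analyse Fonctionnelle}, \'Ecole Polytechnique, 1980--1981.
\bibitem{portnoy} S.~Portnoy and R.~Koenker. The Gaussian hare and the Laplacian tortoise: computability of squared-error versus absolute-error estimators. \emph{Statist. Sci.}, 12, 1997.
\bibitem{rahimi} A.~Rahimi and B.~Recht. Weighted sums of random kitchen sinks: replacing minimization with randomization in learning. In \emph{NIPS}, 2008.
\bibitem{shetty} A.~Shetty, R.~Dwivedi, and L.~Mackey. Distribution compression in near-linear time. In \emph{ICLR}, 2022.
\bibitem{srebro} N.~Srebro, K.~Sridharan, and A.~Tewari. Smoothness, low noise and fast rates. In \emph{NIPS}, 2010.
\bibitem{zhang} T.~Zhang and N.~Simon. A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. \emph{Ann. Statist.}, 50, 2022.
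\end{thebibliography}

\appendix
\section{Appendix}\label{sec:appendix}

\begin{lemma}\label{lem:max}
The following bounds hold.
\begin{enumerate}[label=(\roman*)]
\item Suppose that each of $S_1,\dots,S_d$ is a sum of martingale differences bounded in modulus by $1/\eta$, whose conditional variances sum to at most $v$. Then $\EE\max_jS_j\le\eta^{-1}\log d+\eta v$.
\item Suppose that each of $S_1,\dots,S_d$ is a sum of independent variables in $[0,1]$, with $\EE S_j\le v$. Then $\EE\max_jS_j\le\log d+2v$.
\item Suppose that $S$ is a sum of independent variables in $[0,U]$, with $\EE S\le vU$. Then $\PP(S>\lambda U)\le e^{2v-\lambda}$.
\end{enumerate}
\end{lemma}

\begin{proof}
In (i), the inequality $e^z\le1+z+z^2$ on $[-1,1]$ gives $\EE e^{\eta S_j}\le e^{\eta^2v}$. In (ii) and (iii), the inequality $e^z\le1+2z$ on $[0,1]$ gives $\EE e^{S_j}\le e^{2v}$ and $\EE e^{S/U}\le e^{2v}$. The claims follow from Jensen's and Markov's inequalities.
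\end{proof}

\begin{lemma}\label{lem:time}
With $r_v=\max_{t\in v}\Vert w_t-w_v\Vert_1$, the inner method can be implemented in time
$$P\Big(m^2+\sum_tL_t+\sum_{v\text{ internal}}|S_v|(1+mr_v)\Big).$$
\end{lemma}

\begin{proof}
Keep the unnormalized weights in a balanced binary tree of partial sums, together with a log of all changes and normalizing constants. Step $t$ changes only the first $L_t$ weights and costs $\mathcal O(KL_t)$. Initialization, the estimates at the root, and copying the output cost $\mathcal O(Km^2)$.

Consider the entry into a child $v'$ of $v$, and put $y=w_{v'}-w_v$, so that $\Vert y\Vert_1\le r_v$. Let $L$ be the largest dimension drawn since $v$ was entered. The first $L$ coordinates of $y$ can be computed from the log in time $\mathcal O(\sum_{t\in v}L_t)$. On the other coordinates, the unnormalized weights have not changed, so $y$ is a known scalar multiple of the stored weights.

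The partial sums therefore give $\Vert y\Vert_1$, and each draw from $|y|/\Vert y\Vert_1$, in time $\mathcal O(K)$. To list the coordinates $j>L$ with $|y_j|\ge1/m$, we descend only into subtrees on which $|y|$ has mass at least $1/m$. There are at most $mr_v$ of these at each depth. Hence $\Sparse(y)$ is formed in time $\mathcal O(K(1+mr_v+\sum_{t\in v}L_t))$. Its inner products with the rows of $S_{v'}$ cost $\mathcal O(|S_v|(1+mr_v))$. Every step lies below $J$ internal nodes, and summing over the nodes proves the lemma.
\end{proof}

\begin{lemma}\label{lem:halving}
Let $m\le N$ be even, $d\le N$ and $w^0\in\Delta_d$. Let $a_1,\dots,a_m$ satisfy $\Vert a_i\Vert_2\le1$, and let $B_i:\RR\to[0,\infty)$ be $2$-Lipschitz. For a random halving $\sigma$, put
$$B(w)=\sum_{i=1}^mB_i(\langle a_i,w\rangle),\qquad\Sigma(w)=\sum_{i=1}^m\sigma_iB_i(\langle a_i,w\rangle).$$
There are $\Lambda=CK^4$ and a random variable $\Xi\ge0$ with $\EE\Xi\le1/N$ such that, for all $0<\delta\le1$ and all $w,w'\in\Delta_d$,
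$$|\Sigma(w)-\Sigma(w')|\le\delta\big(B(w)+B(w')\big)+\frac\Lambda\delta\max\big\{\Vert w-w^0\Vert_1,\Vert w'-w^0\Vert_1\big\}+\Xi.$$
\end{lemma}

\begin{proof}
Fix a power of two $r\in[N^{-2}/8,2]$, and consider points with $\Vert w-w^0\Vert_1\le r$. For $0\le l\le2K$, put $u_l=r2^{-l}\sqrt{\log(8N)}$.

We first construct approximations $p_l(w)\in\RR^d$ with
\begin{equation}\label{eq:net}
\max_i|\langle a_i,w-p_l(w)\rangle|\le u_l.
\end{equation}
Take $p_0(w)=w^0$. For $l\ge1$, round the coordinates of $w-w^0$, independently and without bias, to adjacent multiples of $r2^{-l}$. Call the result $y$. By Hoeffding's inequality, $w^0+y$ satisfies \eqref{eq:net} with probability at least $3/4$. Since $\EE\Vert y\Vert_1\le r$, we have $\Vert y\Vert_1\le2r$ with probability at least $1/2$. Fix an outcome with both properties and set $p_l(w)=w^0+y$. Then $2^ly/r$ is an integer vector of $\ell^1$ norm at most $2^{l+1}$. So $p_l$ takes at most $(2d+1)^{2^{l+1}}$ values.

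Define vectors $z_l(w)\in\RR^m$ by
$$z_{li}(w)=\big(B_i(\langle a_i,p_l(w)\rangle)-2u_l\big)_+.$$
By \eqref{eq:net}, $0\le z_{li}(w)\le B_i(\langle a_i,w\rangle)\le z_{li}(w)+4u_l$. Each coordinate of $z_l(w)-z_{l-1}(w)$ is thus bounded in modulus by both $B_i(\langle a_i,w\rangle)$ and $8u_l$. Consequently,
$$\Vert z_l(w)-z_{l-1}(w)\Vert_2^2\le8u_lB(w).$$
This difference takes at most $\exp(C2^lK)$ values as $w$ varies.

For a fixed vector $z$, the variable $\langle\sigma,z\rangle$ is sub-Gaussian with variance proxy $2\Vert z\Vert_2^2$. We take a union bound over all the differences, all $l$ and all $r$. Outside an event $\mathcal N$ of probability at most $N^{-2}/8$,
$$|\langle\sigma,z_l(w)-z_{l-1}(w)\rangle|\le C\sqrt{2^lK\,u_lB(w)}\le CK^{3/4}\sqrt{rB(w)}.$$
The last bound does not depend on $l$. Also $|\Sigma(w)-\langle\sigma,z_{2K}(w)\rangle|\le4Nu_{2K}\le Cr\sqrt K$. Summing over $l$ and using Young's inequality, we obtain
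$$|\Sigma(w)-\langle\sigma,z_0\rangle|\le CK^{7/4}\sqrt{rB(w)}+Cr\sqrt K\le\delta B(w)+\frac{CK^4r}\delta.$$
The vector $z_0$ depends on $r$ but not on $w$.

Given $w,w'$, let $r_0$ be the larger of their distances to $w^0$. If $r_0\ge N^{-2}/8$, choose an admissible $r\in[r_0,2r_0]$ and apply the last estimate to both points. If $r_0<N^{-2}/8$, then $|\Sigma(w)-\Sigma(w')|\le4Nr_0\le1/(2N)$. On $\mathcal N$, the difference is at most $4N$. The lemma follows with $\Xi=1/(2N)+4N\one_{\mathcal N}$.
\end{proof}

\end{document}
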